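# Inconsistency in Answer Set Programs: A Smaller Meta-Program and Short Complexity Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redl (2018) presents two central results on logic programs without answer sets. The first is that a fixed positive disjunctive meta-program with conditional literals detects inconsistency of any normal program, grounded over its finitely many constants. The second classifies the complexity of *inconsistency reasons* for ground normal, disjunctive and HEX-programs with polynomial-time external atoms. We give short proofs of both. For the first we use a new meta-program, in which one guessed order with a marked position represents both an interpretation and its derivation. It has seven rules besides four that collect the domain. It replaces the published meta-program, which we show to be incorrect on two small inputs. For the second we obtain all lower bounds from a single program.

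## 1 Introduction

In Answer Set Programming (ASP), the solutions of a problem are described as the answer sets of a logic program (Gelfond and Lifschitz 1991). HEX-programs may in addition consult external sources. A program without answer sets is *inconsistent*. Redl (2018) studies how inconsistency can be detected and explained. His report does not single out one theorem, so we treat the principal theoretical result on each of these two questions.

The first result concerns **deciding inconsistency within a program** (his Sections 3.2 and 3.3). There is a fixed positive disjunctive program $M$ with conditional literals that has the following property. Take any normal program $P$, ground or to be grounded over its constants, and add its rule-by-rule description to $M$. If $P$ is inconsistent, the result has exactly one answer set, which contains the atom $\mathit{noAS}$. Otherwise it has answer sets, and none contains $\mathit{noAS}$. We prove this for the same description of $P$, but with our own $M$. Some change is necessary, because the printed meta-program violates both halves of the statement (see Section 5).

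Redl's construction, like the earlier one by Eiter and Polleres (2006), first guesses an interpretation and then an order on its true atoms. We guess only an order, on all atoms and one additional element $\star$, and call an atom true if it comes strictly before $\star$. Whatever precedes a true atom is then true by transitivity. The truth-value guess disappears, and so does the test for false positive body atoms. Only one relation has to be saturated, and correctness follows directly from the definition of answer sets.

The second result is the **complexity of inconsistency reasons** (his Section 5.2). Here the programs are ground and external atoms take polynomial time. Instead of building programs for each reasoning task, we show once that the consistent inputs of a program can be prescribed by a quantified Boolean formula. Each lower bound then takes a few lines.

The paper is organized as follows:

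- Section 2 fixes notation and isolates the one fact about saturation that both results use.
- Section 3 presents the meta-program for ground and non-ground normal programs.
- Section 4 determines the complexity of inconsistency reasons.
- Section 5 compares the proofs with earlier ones, and Section 6 concludes.
- Appendix A contains all proofs. They use no result of Redl (2018).

## 2 Preliminaries

**Syntax.** An *ordinary program* is a finite set of rules $r$ of the form
$$a_1\vee\dots\vee a_\ell\leftarrow b_1,\dots,b_m,\ \mathit{not}\ b_{m+1},\dots,\mathit{not}\ b_n .$$
The $a_i$ form the *head*, and we write $B^+(r)=\{b_1,\dots,b_m\}$ and $B^-(r)=\{b_{m+1},\dots,b_n\}$. A rule is a *constraint* if $\ell=0$, *normal* if $\ell\le 1$, *positive* if $n=m$, and *definite* if it is positive and $\ell=1$. A program is normal, positive or definite if all its rules are. The set of atoms of $P$ is $A(P)$. For a set $F$ of atoms, let $\mathit{facts}(F)=\{a\leftarrow{}\mid a\in F\}$.

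**Semantics.** Interpretations are sets of ground atoms. For a ground ordinary program $P$, the *reduct* $P^I$ consists of the rules with $B^-(r)\cap I=\emptyset$, with their negative bodies removed. The set $I$ is an *answer set* if it is a subset-minimal model of $P^I$. In particular, the answer sets of a positive program are its minimal models.

A definite program $P$ has a least model $\mathit{LM}(P)$, obtained by applying its rules in rounds, starting from $\emptyset$. Adding a constraint to a program removes exactly those answer sets that satisfy its body. As in Redl (2018), a non-ground ordinary program stands for its grounding over the constants that occur in it.

A ground *HEX-program* may also have *external atoms* in rule bodies. Their truth values are functions of the interpretation, which we assume to be computable in polynomial time. Here $I$ is an answer set if it is a minimal model of the set $fP^I$ of rules whose bodies are true under $I$. For ordinary programs the two definitions agree (Faber et al. 2011).

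**Splitting.** We use the splitting theorem of Lifschitz and Turner (1994) in the following form. Let $P_1\cup P_2$ be a ground ordinary program, and let $U\supseteq A(P_1)$ contain no head atom of $P_2$. Then the answer sets of $P_1\cup P_2$ are the sets $K\cup J$, where $K$ is an answer set of $P_1$ and $J$ is an answer set of the *residual program*. The latter arises from $P_2$ by evaluating the literals over $U$ under $K$: true literals are deleted, and so are rules with a false literal.

**Saturation Technique.** Saturation is due to Eiter and Gottlob (1995). The following formulation lets us argue about arbitrary models rather than minimal ones.

**Lemma 1.** *Let $Q$ be a ground positive program without constraints, and let $w$ be an atom. Suppose that $Q$ contains $a\leftarrow w$ for every atom $a$ that occurs in a head with two or more atoms.*

1. *If every model of $Q$ contains $w$, then $Q$ has exactly one answer set, and it contains $w$.*
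2. *Otherwise, $Q$ has at least one answer set, and none contains $w$.*

## 3 Deciding Inconsistency of Normal Programs with One Guessed Order

In this section every rule of $P$ has exactly one head atom. As usual, a constraint $\leftarrow B$ is read as $f\leftarrow B,\mathit{not}\ f$ with a new atom $f$.

### 3.1 A Meta-Program for Ground Programs

We keep Redl's description of programs, in which atoms and rule names serve as terms.

**Definition 1.** For a ground normal program $P$, the set $M^P_{gr}$ contains the following facts for each $r\in P$: $\mathit{head}(r,a)$ for its head atom $a$, $\mathit{bodyP}(r,b)$ for each $b\in B^+(r)$, and $\mathit{bodyN}(r,b)$ for each $b\in B^-(r)$.

**Definition 2.** Let $\star$ be a new constant. The *meta-program* $M$ consists of
$$M_{\mathit{extract}}=\{\mathit{elem}(\star)\leftarrow\}\cup\{\mathit{elem}(X)\leftarrow p(R,X)\mid p\in\{\mathit{head},\mathit{bodyP},\mathit{bodyN}\}\}$$
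and the rules

$$
\begin{aligned}
\mathit{leq}(X,Y)\vee \mathit{leq}(Y,X)&\leftarrow \mathit{elem}(X),\ \mathit{elem}(Y) &&(1)\\
\mathit{leq}(X,Z)&\leftarrow \mathit{leq}(X,Y),\ \mathit{leq}(Y,Z) &&(2)\\
\mathit{blocked}(R)&\leftarrow \mathit{head}(R,X),\ \mathit{bodyP}(R,Y),\ \mathit{leq}(X,Y) &&(3)\\
\mathit{blocked}(R)&\leftarrow \mathit{bodyN}(R,Y),\ \mathit{leq}(Y,\star) &&(4)\\
\mathit{leq}(\star,X)&\leftarrow \mathit{elem}(X),\ (\mathit{blocked}(R):\mathit{head}(R,X)) &&(5)\\
\mathit{noAS}&\leftarrow \mathit{head}(R,X),\ \mathit{leq}(\star,X),\\
&\qquad(\mathit{leq}(Y,\star):\mathit{bodyP}(R,Y)),\ (\mathit{leq}(\star,Y):\mathit{bodyN}(R,Y)) &&(6)\\
\mathit{leq}(X,Y)&\leftarrow \mathit{elem}(X),\ \mathit{elem}(Y),\ \mathit{noAS} &&(7)
\end{aligned}
$$

A *conditional literal* $(c:p)$ stands for the conjunction of all instances of $c$ whose condition $p$ holds. Our conditions refer only to the description of $P$ and are evaluated in its least model. The empty conjunction is true.

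Rules (1) and (2) guess a total preorder on the set $V=A(P)\cup\{\star\}$, which is the extension of $\mathit{elem}$. A set $J$ of atoms of the meta-program represents the interpretation
$$I(J)=\{a\in V\mid \mathit{leq}(\star,a)\notin J\}.$$
By (3) and (4), a rule is blocked unless its positive body lies strictly before its head and its negative body lies strictly after $\star$. By (5), an atom whose rules are all blocked is false. Rule (6) detects a violated rule of $P$, whereupon (7) collapses the order.

**Example 1.** Let $P=\{r_1\colon a\leftarrow a;\ \ r_2\colon f\leftarrow \mathit{not}\ a,\mathit{not}\ f\}$. Rule (1) yields $\mathit{leq}(a,a)$, so $r_1$ is blocked and (5) yields $\mathit{leq}(\star,a)$. If $\mathit{leq}(f,\star)$ holds, then $r_2$ is blocked and (5) yields $\mathit{leq}(\star,f)$. If it does not, (1) yields the same atom. In either case (6) derives $\mathit{noAS}$.

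The program $M^P_{gr}\cup M_{\mathit{extract}}$ is definite and can be split off. Let $Q_P$ be the residual program. It consists of the instances of (1)–(7) over $V$ and the rules of $P$, with $\mathit{elem}$, $\mathit{head}$, $\mathit{bodyP}$ and $\mathit{bodyN}$ evaluated.

**Lemma 2.** *Let $P$ be a ground normal program.*

1. *If $J$ is a model of $Q_P$ without $\mathit{noAS}$, then $I(J)$ is an answer set of $P$.*
2. *Every answer set of $P$ equals $I(J)$ for some minimal model $J$ of $Q_P$ without $\mathit{noAS}$.*

Together with Lemma 1, this gives the first main result.

**Proposition 1.** *Let $P$ be a ground normal program.*

1. *If $P$ is inconsistent, then $M\cup M^P_{gr}$ has exactly one answer set, and it contains $\mathit{noAS}$.*
2. *If $P$ is consistent, then $M\cup M^P_{gr}$ has at least one answer set, and none contains $\mathit{noAS}$. As $J$ ranges over them, $I(J)$ ranges over exactly the answer sets of $P$.*

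### 3.2 Extension to Non-Ground Programs

For programs with variables, $M$ stays the same and we again use Redl's description.

**Definition 3.** Let $P$ be a normal program. Consider a rule $r\in P$ with variables $\mathbf V_r$ and $B^+(r)=\{d_1,\dots,d_m\}$. For each fact $p(r,a)$ that Definition 1 associates with $r$, the program $M^P_{ng}$ contains
$$p(r(\mathbf V_r),a)\leftarrow \mathit{head}(R_1,d_1),\dots,\mathit{head}(R_m,d_m).$$
The variables $\mathbf V_r$ range over the constants of $P$. The $R_i$ are new variables that range over the resulting names of rule instances.

These rules produce the description of exactly those instances whose positive bodies are derivable when negation is ignored. The other instances do not affect the answer sets.

**Proposition 2.** *Proposition 1 holds for every normal program $P$, ground or not, with $M^P_{ng}$ in place of $M^P_{gr}$ and with $V$ read as the extension of $\mathit{elem}$.*

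## 4 Reasons for Inconsistency

### 4.1 Inconsistency Reasons

From now on programs are ground. A *domain* for $P$ is a finite set $D$ of atoms that occur in no head of $P$. Its subsets are the possible inputs.

**Definition 4 (Redl 2018).** A pair $(R^+,R^-)$ of disjoint subsets of $D$ is an *inconsistency reason (IR)* of $P$ wrt. $D$ if $P\cup\mathit{facts}(F)$ is inconsistent whenever $R^+\subseteq F\subseteq D\setminus R^-$. It is *minimal* if no other IR is contained in it componentwise.

Thus the IRs are the implicants of the Boolean function "$P\cup\mathit{facts}(F)$ is inconsistent", and the minimal IRs are its prime implicants. For lower bounds it therefore suffices to control this function.

### 4.2 Computational Complexity

Let $\delta$ be a formula in disjunctive normal form (DNF) over disjoint sets $D,Y,Z$ of variables. A *1-formula* has the form $\exists Y\,\neg\delta$, with $Z=\emptyset$. A *2-formula* has the form $\exists Y\forall Z\,\delta$. We identify an assignment with the set of its true variables.

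We use two standard facts for $k\in\{1,2\}$ (Stockmeyer 1976; Wrathall 1976). Deciding the truth of a closed $k$-formula (one with $D=\emptyset$) is $\Sigma^P_k$-complete. Deciding the truth of $\exists D\,\neg\psi$ for a $k$-formula $\psi$ is $\Sigma^P_{k+1}$-complete. The class $D^P_k$ consists of the intersections of a $\Sigma^P_k$ language with a $\Pi^P_k$ language.

The next program is that of Eiter and Gottlob (1995), adapted so that the variables in $D$ remain inputs.

**Definition 5.** For a $k$-formula $\psi$, the program $P_\psi$ consists of

$$
\begin{aligned}
&y\leftarrow\mathit{not}\ \bar y;\quad \bar y\leftarrow \mathit{not}\ y &&\text{for } y\in Y &&(8)\\
&z\vee\bar z\leftarrow;\quad z\leftarrow w;\quad \bar z\leftarrow w &&\text{for } z\in Z &&(9)\\
&w\leftarrow t^* &&\text{for each term } t \text{ of } \delta &&(10)
\end{aligned}
$$

and one constraint, namely $\leftarrow w$ if $k=1$ and $\leftarrow\mathit{not}\ w$ if $k=2$. The atoms $\bar y,\bar z,w$ are new. The body $t^*$ arises from $t$ by replacing $\neg z$ with $\bar z$ for $z\in Z$, and $\neg v$ with $\mathit{not}\ v$ for $v\in D\cup Y$.

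The program $P_\psi$ is ordinary, is computable in polynomial time, and has $D$ as a domain. It is normal if $k=1$.

**Lemma 3.** *For every $F\subseteq D$, the program $P_\psi\cup\mathit{facts}(F)$ is consistent iff $\psi(F)$ is true.*

All lower bounds in the second main result follow by choosing $\psi$.

**Proposition 3.** *Let $k=1$ for ground normal programs. Let $k=2$ for ground ordinary disjunctive programs, and for ground HEX-programs with polynomial-time external atoms. Given a program of the respective class and a domain, deciding whether*

1. *a given pair is an IR is $\Pi^P_k$-complete;*
2. *an IR exists is $\Sigma^P_{k+1}$-complete;*
3. *a given pair is a minimal IR is $D^P_k$-complete;*
4. *a minimal IR exists is $\Sigma^P_{k+1}$-complete.*

These are the four propositions in Section 5.2 of Redl (2018). His summary table prints $\Pi$ for the two existence problems, whereas his propositions have $\Sigma$, as above.

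## 5 Discussion and Related Work

**Related work on meta-programs.** The closest predecessor of Section 3 is the meta-interpreter of Eiter and Polleres (2006). It guesses an interpretation and a strict order on the true atoms, removes self-supporting rules beforehand, and saturates three predicates. Its proof invokes the level-mapping theorem of Ben-Eliyahu and Dechter (1994), and it relies on minimality to keep the order acyclic. In our proof, self-support is excluded by reflexivity, the strict part of a preorder is acyclic in every model, and no characterization theorem is imported. Their program has 42 rules, although it also covers head-cycle-free programs and does without conditional literals.

Gebser et al. (2011) guess an interpretation but no order. They compute the complement of the fixpoint with a step counter, which requires arithmetic and a count of the atoms. Their input language is richer than ours.

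Redl's meta-program has the same input format as ours and also uses conditional literals, so the two can be compared directly.

| | Redl (2018) | Definition 2 |
|---|---|---|
| Extraction rules | 6 | 4 |
| Remaining rules | 16 | 7 |
| of which disjunctive | 2 | 1 |
| of which saturating | 5 | 1 |
| Predicates defined by the remaining rules | 7 | 3 |
| Built-in comparisons | $\neq$, $>$ | none |

**The published encoding.** The following two inputs show that Definition 3 of Redl (2018) cannot be kept as printed. Rule numbers in these two items are those of his report, and $a<b<f$ in the built-in order.

- The program $\{r_1\colon a\leftarrow\mathit{not}\ b;\ r_2\colon a\leftarrow b;\ r_3\colon b\leftarrow\}$ has the answer set $\{a,b\}$. In an answer set of the encoding without $\mathit{noAS}$, his rules (15), (16) and (25) force $\mathit{true}(b)$ and $\mathit{true}(a)$, and then (17) and (21) give $\mathit{notApp}(r_1)$. The tie-breaking rule (20), applied to $r_1$, still yields $\mathit{derivationSeq}(a,b)$. Hence (23) gives $\mathit{notApp}(r_2)$ and (24) derives $\mathit{noAS}$, a contradiction.
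- The program of Example 1 is inconsistent. Yet the input and extraction facts, together with $\mathit{true}(a)$, $\mathit{false}(f)$, $\mathit{inReduct}(r_1)$, $\mathit{outReduct}(r_2)$ and $\mathit{notApp}(r_2)$, form an answer set without $\mathit{noAS}$.

The tie-breaking rule is meant to avoid representing an answer set several times. Uniqueness of representation is not part of the propositions in his Section 3, and we do not claim it.

**Related work on level mappings.** Certifying an answer set by a derivation order goes back to Fages (1994) and Ben-Eliyahu and Dechter (1994). Giving false atoms the highest rank is known from translations into difference logic, where ranks accompany separate truth variables (Janhunen 2023). Our use of this idea is to let the order replace the truth variables in a saturation encoding.

**Related work on complexity.** Redl (2018) gives separate reductions for checking, existence and minimality. The last one merges two saturation encodings in fourteen rule schemata and distinguishes four cases. After Lemma 3, a single selector variable does this work.

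Selector variables are a standard device, and recognizing prime implicants of propositional formulas is known to be $D^P_1$-complete (Goldsmith et al. 2008). Alviano et al. (2014) study whether a program stays consistent under *all* sets of facts. They obtain the complementary classes to those in Proposition 3(2), by reductions that must also cope with facts over head atoms.

## 6 Conclusion and Outlook

**Summary.** One guessed preorder suffices to decide inconsistency of normal programs within a fixed positive disjunctive program. One parameterized program yields all lower bounds for inconsistency reasons of ground programs. We have not revisited Redl's algorithms for computing such reasons or his experiments.

**Outlook.** Transitivity has cubically many ground instances, and we make no claim about solver performance. It would be useful to know whether an equally short encoding can represent each answer set exactly once.

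## Appendix A: Proofs

**Proof of Lemma 1.** Let $S$ be the least model of the definite rules of $Q$ together with the fact $w$. It contains all head atoms of the other rules, so it is a model of $Q$. It is also contained in every model that contains $w$. This proves part 1.

For part 2, let $J$ be a model without $w$. Then $J\cap S$ is a model: definite rules are preserved by intersection, and the head atom by which $J$ satisfies any other rule also lies in $S$. Every model containing $w$ properly contains $J\cap S$, and so is not minimal. A minimal model exists by finiteness. $\Box$

**Proof of Lemma 2.** *Part 1.* For $x,y\in V$ write $x\prec y$ if $\mathit{leq}(y,x)\notin J$. By (1) and (2), $\prec$ is the strict part of a total preorder, so it is irreflexive and transitive. Let $I=I(J)=\{a\mid a\prec\star\}$ and $L=\mathit{LM}(P^I)$.

The set $J$ contains $\mathit{leq}(a,\star)$ for every $a\in I$, by (1), and $\mathit{leq}(\star,a)$ for every other atom $a$. If $I$ violated a rule of $P$, then (6) would put $\mathit{noAS}$ into $J$. Hence $I$ is a model of $P^I$, and $L\subseteq I$.

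Suppose that $I\setminus L$ is nonempty, and take a $\prec$-minimal element $a$ of it. By (5), some rule $r$ with head $a$ has $\mathit{blocked}(r)\notin J$. By (4), $B^-(r)\cap I=\emptyset$. By (3), every $b\in B^+(r)$ satisfies $b\prec a\prec\star$, so $b\in I$, and then $b\in L$ by the choice of $a$. Thus $r$ derives $a\in L$, a contradiction. Therefore $I=L$.

*Part 2.* Let $I=\mathit{LM}(P^I)$. List $V$ as follows: first the atoms of $I$ in the order of the rounds in which they are first derived (ties broken arbitrarily), then $\star$, then the remaining atoms. Let $J_0$ consist of the atoms $\mathit{leq}(x,y)$ with $x$ no later than $y$, and the $\mathit{blocked}$ atoms that (3) and (4) derive from them.

Then $J_0$ satisfies (1)–(4) and (7). The head of (5) is false only for $X\in I$, and the rule that first derives such an $X$ is not blocked. The body of (6) says that $I$ violates a rule of $P$, which is false. So $J_0$ is a model without $\mathit{noAS}$.

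Take a minimal model $J\subseteq J_0$. Since $J_0$ contains only one head atom of each instance of (1), $J$ has the same $\mathit{leq}$ atoms. Hence $I(J)=I$. $\Box$

**Proof of Proposition 1.** By splitting, the answer sets of $M\cup M^P_{gr}$ are those of $Q_P$, each extended by $\mathit{LM}(M^P_{gr}\cup M_{\mathit{extract}})$. By Lemma 2, $Q_P$ has a model without $\mathit{noAS}$ iff $P$ is consistent. Because of (7), Lemma 1 applies with $w=\mathit{noAS}$ and gives both cases. The claim about $I(J)$ follows from Lemma 2. $\Box$

**Proof of Proposition 2.** Let $G$ be the grounding of $P$, with instances named as in Definition 3. Let $N=\mathit{LM}(G^\emptyset)$ and $G'=\{g\in G\mid B^+(g)\subseteq N\}$.

The rules for $\mathit{head}$ in $M^P_{ng}$ copy those of $G^\emptyset$. By induction on rounds, they derive some atom $\mathit{head}(\cdot,a)$ iff $a\in N$. So the facts describing $g$ are derived iff $g\in G'$, that is, $\mathit{LM}(M^P_{ng})$ consists of the facts $M^{G'}_{gr}$. By splitting, $M\cup M^P_{ng}$ and $M\cup M^{G'}_{gr}$ have the same answer sets.

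For every $I$ we have $G^I\subseteq G^\emptyset$. The computation of $\mathit{LM}(G^I)$ therefore stays within $N$ and applies only rules that come from $G'$. Hence $\mathit{LM}(G^I)=\mathit{LM}(G'^I)$, and $G$ and $G'$ have the same answer sets. Now apply Proposition 1 to $G'$. $\Box$

**Proof of Lemma 3.** Leave out the constraint and split along $U=D\cup Y\cup\{\bar y\mid y\in Y\}$. The facts and the rules (8) have one answer set for each assignment $G\subseteq Y$. The corresponding residual program $Q_G$ of (9) and (10) satisfies the hypothesis of Lemma 1.

If $\delta(F,G,H)$ is false for some $H\subseteq Z$, then $H\cup\{\bar z\mid z\in Z\setminus H\}$ is a model of $Q_G$ without $w$. Conversely, let $J$ be a model without $w$, and let $H=J\cap Z$. By (9), $J$ contains $\bar z$ for all $z\in Z\setminus H$. By (10), no term of $\delta$ is then true under $(F,G,H)$.

By Lemma 1, $Q_G$ thus has an answer set, and each of its answer sets contains $w$ iff $\forall Z\,\delta(F,G,Z)$ holds. So some answer set survives the constraint $\leftarrow\mathit{not}\ w$ iff $\exists Y\forall Z\,\delta(F,Y,Z)$ holds. For $Z=\emptyset$, some answer set survives $\leftarrow w$ iff $\exists Y\,\neg\delta(F,Y)$ holds. $\Box$

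**Proof of Proposition 3.** An IR exists iff some input $F$ makes the program inconsistent: such an $F$ gives the IR $(F,D\setminus F)$, and an IR gives the input $R^+$. Since $D$ is finite, every IR contains a minimal one. So problems 2 and 4 coincide.

*Membership.* Consistency is in $\Sigma^P_k$. For $k=1$, guess $I$ and verify it by computing the least model of the reduct and checking the constraints. For $k=2$, guess $I$ and verify that it satisfies $fP^I$ while no proper subset does.

Problem 1 quantifies inconsistency universally over inputs, so it is in $\Pi^P_k$. Problem 2 quantifies it existentially, so it is in $\Sigma^P_{k+1}$.

Every pair of disjoint subsets of $D$ that contains an IR is itself an IR. Hence an IR is minimal iff deleting any one atom gives a pair that is not an IR. This is a conjunction of at most $|D|$ conditions in $\Sigma^P_k$, and is thus in $\Sigma^P_k$. So problem 3 is in $D^P_k$.

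*Hardness.* We apply Lemma 3 to $P_\psi$, which is also a HEX-program.

For problem 1, take $\psi$ closed. Then $(\emptyset,\emptyset)$ is an IR iff $\psi$ is false.

For problem 2, take any $k$-formula $\psi$. An IR exists iff $\exists D\,\neg\psi$ is true.

For problem 3, take closed $k$-formulas $\alpha$ and $\beta$. Deciding whether $\alpha$ is false and $\beta$ is true is $D^P_k$-hard. By renaming and adding unused variables, give both the same quantifier prefix. Let $D=\{s\}$ for a new variable $s$. Let $\psi$ be the $k$-formula whose DNF consists of the terms of $\alpha$, each extended by $s$, and the terms of $\beta$, each extended by $\neg s$. Then $\psi(\{s\})\equiv\alpha$ and $\psi(\emptyset)\equiv\beta$.

Consequently $(\{s\},\emptyset)$ is an IR iff $\alpha$ is false. The only smaller pair, $(\emptyset,\emptyset)$, is an IR iff both formulas are false. Hence $(\{s\},\emptyset)$ is a minimal IR iff $\alpha$ is false and $\beta$ is true. $\Box$
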